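\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Probe}{\textup{Probe}\xspace}
\newcommand{\CutSafe}{\textup{CutSafe}\xspace}
\newcommand{\safe}{\textsf{safe}\xspace}
\newcommand{\unsafe}{\textsf{unsafe}\xspace}
\newcommand{\pmin}{\pi_{\text{min-safe}}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Deciding the Safety of States with Small Certificates\\ in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
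Testing a learned policy in a non-deterministic environment requires deciding which states are safe.
Existing algorithms do this quickly when they happen upon a small certificate, that is, a small safe policy or a small proof of unsafety.
This is only a best case: any algorithm that explores a task through its successor function and is always correct needs exponentially many expansions in the certificate size.
We show that the exponential cost disappears once a bound on that size is known.
Given $k$, our deterministic algorithm \CutSafe correctly decides every state that has a certificate of either kind with at most $k$ states.
It runs in time $2^{k^{o(1)}}$ times a polynomial in the branching factor, however large the state space is, and with arbitrary cycles and transpositions.
It does not produce a certificate, and it may err on states that have no small one.
The key step composes bounded-horizon searches almost without loss, by combining disjunctive cuts in an $\ell_p$ norm.
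As a by-product, refutations with $n$ lines in resolution over parities can be interpolated in time $2^{n^{o(1)}}$, up to a polynomial factor.
\end{abstract}

\section{Introduction}

A learned action policy has a \textbf{fault} where it applies, in a safe state, an action that may lead to an unsafe one.
\citet{jain} locate faults in fully observable non-deterministic (FOND) tasks by deciding the safety of individual states.
\citet{sj} (henceforth SJ) analyse three algorithms for this problem: TarjanSafe, Prop-$\mathcal U$ and iPI.
Their worst-case bounds refer to the size of the state space, as do those of the linear-time local algorithms used in verification \citep{ls}.
The state spaces in question are far too large for such bounds to explain the observed runtimes.
SJ's explanation is that the answers have short justifications: safe states have small cyclic policies, and unsafe states have shallow proofs.
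Their formal counterpart is a best-case runtime of $\Theta(|\pmin|)$, the size of a smallest safe policy, which is attained when the search guesses the right actions.

This raises the question of what small certificates are worth in the \emph{worst} case.
At first sight they are worth little.
A safe policy with $k$ states can be hidden among exponentially many alternatives, and minimising a safe policy is NP-hard even in an explicit graph (see \citealp{em}).
However, fault detection only needs to know \emph{which kind} of certificate exists.

In this paper, we show that telling the two kinds apart is much easier than finding either.
Suppose a state has a safe policy or a proof of unsafety with at most $k$ states, where $k$ is given, and let $\beta$ bound the number of transitions per state.
Our algorithm \CutSafe decides the state in time
\[
\beta^{O(1)}\cdot\exp\Big(2^{O(\sqrt{\log k\,\log\log k})}\Big)=\beta^{O(1)}\cdot 2^{k^{o(1)}} .
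\]
In contrast, an algorithm that must also be right on all other states needs $\Omega(\beta^{k-1})$ expansions on some of these.

The closest earlier idea is the argument of \citet{bi} that bounds decision-tree depth by a product of certificate sizes.
It gives $k^2$ expansions in our setting, but it selects them by searching for small partial certificates, for which only exponential algorithms are known.
Proof-number search \citep{pns} is guided by the same quantities.
They are easy to compute in trees, but NP-hard once paths merge \citep{gao}.
\citet{bklt} find certificates of monotone functions with few queries, but assume that every input has a small one, which is not the case here.
We know of no earlier runtime for our problem that is subexponential in $k$.
\CutSafe obtains one by never searching for a certificate.
Instead, it derives linear inequalities that all small certificates satisfy.

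Our contributions are: an exponential lower bound for algorithms that are always correct, a tight quadratic bound on deterministic expansions when $k$ is known, and, as the main result, \CutSafe with its subexponential runtime.
An appendix applies it to proof complexity.
All results are theoretical.

\section{Background}

We use SJ's state-avoiding tasks $\Theta=\langle S,A,\cT,s_I,S_f\rangle$.
Each state $s$ in the finite set $S$ has a non-empty set $A(s)$ of applicable actions, and each $a\in A(s)$ has a non-empty set of outcomes $\cT(s,a)\subseteq S$.
The state to be decided is $s_I$, and $S_f$ holds the fail states.
A state is \textbf{safe} if some policy avoids $S_f$ from it whatever outcomes occur, and \textbf{unsafe} otherwise.
Let $\beta\ge2$ be an integer with $\sum_{a\in A(s)}|\cT(s,a)|\le\beta$ for all $s$.

\begin{definition}[Certificates]
A \textbf{safe set} is a set $P\ni s_I$ of non-fail states, each of which has an action with all outcomes in $P$.
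A \textbf{refutation} is a set $R\ni s_I$ with ranks $\rho:R\to\{0,\dots,|R|-1\}$ such that, for every non-fail $s\in R$, every action in $A(s)$ has an outcome in $R$ of smaller rank than $s$.
\end{definition}

Safe sets exist iff $s_I$ is safe, and the smallest has $|\pmin|$ states.
Refutations exist iff $s_I$ is unsafe: rank the unsafe states in the order in which backward propagation from $S_f$ finds them.

\begin{definition}
Let $k\ge2$.
An algorithm \textbf{$k$-decides safety} if it returns \safe whenever there is a safe set with at most $k$ states, and \unsafe whenever there is a refutation with at most $k$ states.
\end{definition}

On any task, such an algorithm thus rules out small certificates of one kind.
\citet{parys} uses a guarantee of the same form for small dominions in parity games.

Algorithms access the task by \textbf{expanding} states.
Expanding $s$ reveals whether $s\in S_f$ and lists its actions and their outcomes.
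Generating or comparing a state takes unit time.
If $E$ is the set of states expanded so far, let $X$ consist of $s_I$ and all outcomes of states in $E$.
We call $X\setminus E$ the \textbf{frontier}.
The \textbf{explored task} $\Theta_E$ has state set $X$.
Its expanded non-fail states keep their actions, and all other states have a single self-loop.

Logarithms are to base $2$.
Products, quotients, powers and maxima of vectors are taken coordinatewise, and $v(P)=\sum_{e\in P}v(e)$.

\section{Algorithms}

We first show that algorithms which are always correct cannot exploit small certificates in the worst case.
Then we present \Probe, which needs few expansions but may spend exponential time choosing them.
Finally, we develop \CutSafe.
Table~\ref{tab:summary} collects the bounds.

\begin{table}[t]
\centering
\begin{tabular}{lll}
 & Expansions & Time\\ \hline
Always correct (thm.~\ref{thm:exact}) & $\Omega(\beta^{k-1})$ & $\Omega(\beta^{k-1})$\\
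\Probe (thm.~\ref{thm:probe}) & $k^2$ & exponential in $k$\\
\CutSafe, $m$ fixed (thm.~\ref{thm:main}) & $2^{O(\log^{m+1}k)}$ & $\beta^{O(1)}2^{O(k^{2/m}\log^{m+1}k)}$\\
\CutSafe, $m$ tuned (thm.~\ref{thm:main}) & $2^{k^{o(1)}}$ & $\beta^{O(1)}2^{k^{o(1)}}$
\end{tabular}
\caption{Worst-case costs on tasks that have a certificate with at most $k$ states. \Probe and \CutSafe are given $k$, and $m$ is a parameter of \CutSafe.}
\label{tab:summary}
\end{table}

\subsection{Algorithms That Are Always Correct}

The following standard argument applies to TarjanSafe and iPI with any action order that has no outside knowledge of the task.

\begin{theorem}\label{thm:exact}
Consider a possibly randomised algorithm that accesses tasks only by expansions and never errs.
For all $\beta,k\ge2$, there is a task with $|\pmin|=k$ on which it expands at least $\beta^{k-1}/2$ states in expectation.
\end{theorem}
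\begin{proof}
Take a complete $\beta$-ary tree of depth $k-1$, with deterministic actions and self-loops at the leaves.
If all leaves are fail states, the algorithm must expand every leaf, since one non-fail leaf would change the answer.
Now make one uniformly random leaf non-fail, so that $|\pmin|=k$.
The execution is unchanged until this leaf is expanded, which takes at least $\beta^{k-1}/2$ expansions on average.
\end{proof}

\subsection{Probing Partial Refutations}

A \textbf{partial refutation} is a refutation of $\Theta_E$ when frontier states count as fail states.
\Probe adapts the argument of \citet{bi}.
It runs for $k+1$ rounds, and in each it looks for a partial refutation with at most $k$ states.
If there is none, it returns \safe.
Otherwise, it expands the frontier states of the one it found, except in the last round, where it returns \unsafe.

\begin{theorem}\label{thm:probe}
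\Probe $k$-decides safety with at most $k^2$ expansions.
If $\beta\ge(k-1)^2$, every deterministic algorithm that $k$-decides safety needs $(k-1)^2$ expansions in the worst case.
\end{theorem}
\begin{proof}
If $R$ is a refutation with $|R|\le k$, then $R\cap X$ is always a partial refutation, so \Probe returns \unsafe.
Suppose instead that $P$ is a safe set with $|P|\le k$, and let $R$ be any partial refutation.
From an expanded state in $P\cap R$, the action chosen by $P$ has an outcome in $P\cap R$ of smaller rank.
Starting at $s_I$, we therefore reach a frontier state in $P\cap R$.
So each round expands a new state of $P$, and by round $k+1$ no partial refutation is left.

For the lower bound, give $s_I$ exactly $k-1$ actions, each with $k-1$ outcomes of its own that only have self-loops.
Every choice of fail states among the outcomes yields a certificate with $k$ states.
An adversary declares an outcome a fail state iff it is the last of its action to be expanded.
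Both answers remain possible as long as some outcome is unexpanded.
\end{proof}

If refutations are measured by the size of their unfolding into a tree, \Probe runs in polynomial time.
The proof is unchanged, and the least size is found with $k$ rounds of the backup $d(s)\gets1+\sum_{a}\min_{s'\in\cT(s,a)}d(s')$, where $d=1$ on fail and frontier states and initially $d=\infty$ elsewhere.
But unfolding can cost an exponential factor, just as it does in SJ's worst case for TarjanSafe.
We now show how to count shared states only once.

\subsection{Resolvers and Separators}

Fix $k$ and an explored task $\Theta_E$.
We describe what a small certificate can look like $t$ steps after a state $s$.
A \textbf{strip} of length $t$ from $s$ is a sequence $X_0,\dots,X_t$ of subsets of $X$, each of size at most $k$, with $s\in X_0$.
It is
\begin{itemize}
\item a \textbf{policy strip} if, for $j<t$, every state in $X_j$ has an action with all outcomes in $X_{j+1}$,
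\item a \textbf{refutation strip} if, for $j<t$, every action of every state in $X_j$ has an outcome in $X_{j+1}$.
\end{itemize}
Let $\cP_t(s)$ and $\cR_t(s)$ be the families of final sets $X_t$ of policy strips and of refutation strips.
Cutting a strip at position $t$ shows:
\begin{equation}\label{eq:split}
\text{for each }P\in\cP_{t+u}(s)\text{ there is }P'\in\cP_t(s)\text{ with }P\in\cP_u(i)\text{ for all }i\in P'.
\end{equation}
The same holds for $\cR$.

\begin{definition}
A \textbf{resolver} for horizon $t$ with $H$ reads is a deterministic procedure that is given $s\in X$ and access to an arbitrary labelling of $X$ by \safe and \unsafe.
It reads at most $H$ labels and returns one of the following:
\begin{itemize}
\item \unsafe, in which case every $P\in\cP_t(s)$ contains a state it read as \unsafe,
\item \safe, in which case every $R\in\cR_t(s)$ contains a state it read as \safe.
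\end{itemize}
\end{definition}

\begin{lemma}\label{lem:base}
There is a polynomial-time resolver for horizon $1$ with $k(k+1)$ reads.
\end{lemma}
\begin{proof}
Repeat the following $k+1$ times.
Choose an action of $s$ with at most $k$ outcomes, none of which has been read as \unsafe, and read its outcomes.
If there is no such action, return \unsafe.
This is correct because every $P\in\cP_1(s)$ contains all outcomes of an action with at most $k$ outcomes.
After the last repetition, return \safe.
Every $R\in\cR_1(s)$ contains an outcome of each chosen action.
If these were all labelled \unsafe, they would be $k+1$ distinct states, contradicting $|R|\le k$.
\end{proof}

We need a resolver for horizon $k$ with few reads.
Nesting $J$ resolvers multiplies the horizon by $J$, but raises the reads from $H$ to $H^J$.
We will get by with $(JH)^{O(\log k)}$ reads.
To do so, we compose fractional objects that keep track of how the sets of states being read overlap.

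A \textbf{policy cut} for $(s,t)$ is a vector $v\in\mathbb Q_{\ge0}^X$ with $v(P)\ge1$ for all $P\in\cP_t(s)$.
A \textbf{refutation cut} is a vector $w\in\mathbb Q_{\ge0}^X$ with $w(R)\ge1$ for all $R\in\cR_t(s)$.

\begin{definition}
Fix an integer $p\ge3$.
A \textbf{$B$-separator} for horizon $t$ is a deterministic procedure that is given $s\in X$ and \textbf{prices} $c\in\mathbb Q_{>0}^X$.
It returns a policy cut $v$ for $(s,t)$ with $\|v/c\|_p\le B$, or a refutation cut $w$ for $(s,t)$ with $\|wc\|_p\le B$.
\end{definition}

There is a $1$-separator for horizon $0$.
It returns the unit vector of $s$, as a policy cut if $c(s)\ge1$ and as a refutation cut otherwise.

\begin{lemma}\label{lem:round}
A $3$-separator for horizon $t$ yields a resolver for horizon $t$ with $(3k)^{p+1}$ reads, which calls the separator at most $2k+1$ times.
\end{lemma}
\begin{proof}
Use price $1$ for unread states, $1/(6k)$ for states read as \safe, and $6k$ for states read as \unsafe.
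Call the separator, and read the set $U$ of unread states on which the returned cut is at least $1/k$.
The norm bound gives $|U|\le(3k)^p$.
Repeat until $k+1$ cuts of the same kind have been returned.
Answer \unsafe if they are policy cuts and \safe otherwise.
This takes at most $(2k+1)(3k)^p\le(3k)^{p+1}$ reads.

Suppose the answer is \unsafe, but some $P\in\cP_t(s)$ contains no state read as \unsafe.
Each policy cut $v$ has $v(e)\ge1/k$ for some $e\in P$.
States already read as \safe have $v(e)\le3c(e)=1/(2k)$, so $e\in U$.
Hence $P$ meets $k+1$ disjoint sets, a contradiction.
The other case is symmetric.
\end{proof}

\subsection{Extending the Horizon}

Placing a resolver in front of a separator extends the separator's horizon.
Done directly, this may double $B$.
We will reduce that loss to a factor $1+1/J$, so that the horizon can be extended $J$ times.

Let $q=p/(p-1)\in(1,3/2]$ be the exponent dual to $p$.
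For $x,y\in\mathbb R_{\ge0}^X$, define the \textbf{overlap}
\[
\Phi(x,y)=\sum_{e\in X}\big(x(e)y(e)\big)^{q/2}.
\]
Think of $x$ as a fractional safe set and of $y$ as a fractional refutation.
The loss arises because a mixture can have smaller norm than all its components.
The next lemma shows that some component then has small overlap with $y$.
The one after it turns small overlap into prices at which both vectors are cheap.

\begin{lemma}\label{lem:overlap}
Let $\Lambda^{q-1}\le2$ and $\eta>0$.
Let $x=\sum_i\alpha_ix_i$ be a convex combination of non-negative vectors with all $\alpha_i\ge1/\Lambda$, and let $y\ge0$.
If $\|x\|_q\le1$, $\|y\|_q\le1$ and $\|x_i\|_q\ge1+\eta$ for all $i$, then $\Phi(x_i,y)\le1-\eta/36$ for some $i$.
\end{lemma}
\begin{proof}
All sums over $e$ range over the support of $x$.
Draw $i$ with probability $\alpha_i$, and set $\xi_e=\sqrt{x_i(e)/x(e)}$ and $h_e=1-\Ex\,\xi_e$.
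Then $0\le\xi_e\le\sqrt\Lambda$, $\Ex\,\xi_e^2=1$ and $\Ex(\xi_e-1)^2=2h_e$.
The weighted AM--GM inequality gives $\xi^q\le(2-q)\xi+(q-1)\xi^2$, so
\begin{equation}\label{eq:low}
\Ex\,\xi_e^q\le1-(2-q)h_e\le1-h_e/2 .
\end{equation}
Next, $f(\xi)=\xi^{2q}-q\xi^2+q-1$ satisfies $f(1)=f'(1)=0$.
On $[0,\sqrt\Lambda]$ we have $\xi^{2q-2}\le2$, and so $f''(\xi)\le2q(4q-3)\le9$.
Thus $f(\xi)\le\frac92(\xi-1)^2$, which gives $\Ex\,\xi_e^{2q}\le1+9h_e$.
Consequently,
\begin{equation}\label{eq:high}
1+\eta\le\Ex\|x_i\|_q^q=\sum_ex(e)^q\,\Ex\,\xi_e^{2q}\le1+9\sum_ex(e)^qh_e .
\end{equation}
By Cauchy--Schwarz, \eqref{eq:low} and \eqref{eq:high},
\[
\Ex\,\Phi(x_i,y)=\sum_ey(e)^{q/2}x(e)^{q/2}\,\Ex\,\xi_e^q
\le\Big(\sum_ex(e)^q(1-h_e/2)\Big)^{1/2}\le\sqrt{1-\eta/18}.
\]
The right-hand side is at most $1-\eta/36$.
\end{proof}

\begin{lemma}\label{lem:price}
Let $x,y\ge0$ and $0<\varepsilon\le1$.
Put $g=\sqrt{(y+\varepsilon x)/(x+\varepsilon y)}$, with $g(e)=1$ where $x(e)=y(e)=0$.
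Then $\sqrt\varepsilon\le g\le1/\sqrt\varepsilon$, and both $\|gx\|_q^q$ and $\|y/g\|_q^q$ are at most $\Phi(x,y)+\sqrt\varepsilon\,\|x+y\|_q^q$.
\end{lemma}
\begin{proof}
The range of $g$ is immediate.
Both $(gx)^2$ and $(y/g)^2$ are at most $(x+\varepsilon y)(y+\varepsilon x)\le xy+\varepsilon(x+y)^2$.
Apply the subadditive function $r\mapsto r^{q/2}$, use $\varepsilon^{q/2}\le\sqrt\varepsilon$, and sum over the coordinates.
\end{proof}

We also need to combine inequalities that each exclude a single point into one that excludes a whole set.
We use the follow-the-regularised-leader method from online learning (see \citealp{ss}).
It relies on the fact that $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ for $1<q\le2$ \citep{bcl}.

\begin{lemma}\label{lem:learn}
Let $Z$ be a non-empty compact convex set whose points have $q$-norm at most $2$.
A learner repeatedly proposes a point $z\in Z$.
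It receives an affine function $\ell$ with $\ell(z)\le-\zeta<0$, whose gradient has $p$-norm at most $G$.
The learner can ensure that the first $T=\lceil17pG^2/\zeta^2\rceil$ functions have a sum that is negative on all of $Z$.
\end{lemma}
\begin{proof}
Let $M=2pG^2/\zeta$ and $F_j(z)=\ell_1(z)+\dots+\ell_j(z)-\frac M2\|z\|_q^2$, and let $z_j$ maximise $F_j$ over $Z$.
After $j$ rounds, propose any point of $Z$ within $q$-distance $\zeta/(2G)$ of $z_j$.
Then $\ell_{j+1}(z_j)\le-\zeta/2$.
For $z\in Z$ and $r=\|z-z_j\|_q$, strong convexity and $q-1\ge1/p$ give
\[
F_{j+1}(z)\le F_j(z_j)-\frac{M}{2p}r^2-\frac\zeta2+Gr\le F_j(z_j)-\frac\zeta4 .
\]
As $F_0\le0$, the sum of the first $T$ functions is at most $-T\zeta/4+2M<0$ on $Z$.
\end{proof}

We can now prove the central lemma.
By a \textbf{step} we mean computing a proposal, a price vector or a combination of cuts, or checking an inequality.
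We bound the cost of a step in the next subsection.

\begin{lemma}\label{lem:stack}
Let $J\ge2$ be an integer, and suppose we have a resolver for horizon $t$ with $H$ reads.
Put $\Lambda=1200JH$ and $p=1+\lceil\log\Lambda\rceil$.
For $1\le B_0\le3$, every $B_0$-separator for horizon $u$ yields a $(1+1/J)B_0$-separator for horizon $t+u$.
It uses $\Lambda^{O(J)}$ steps, runs of the resolver, and calls to the given separator.
\end{lemma}
\begin{proof}
Let $\delta=1/J$ and $\gamma=\delta/1200$.
Then $\Lambda=H/\gamma$, $\Lambda^{q-1}\le2$ and $H^{1/p}\le2$.
Consider an input $(s,c)$.

\emph{A disjunction.}
Label a state $i$ \unsafe if the given separator returns a policy cut on $(i,c)$, and \safe otherwise.
Run the resolver on $s$, computing labels only when they are read.
We assume that it returns \unsafe.
The other case follows by exchanging $\cP$ with $\cR$ and inverting all prices.

Let $I$ be the set of states read as \unsafe, and let $v_i$ be the cut returned for $i\in I$.
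By \eqref{eq:split} and the definition of a resolver, $\cP_{t+u}(s)$ is the union of the at most $H$ \textbf{branches}
\[
\cP^i=\cP_{t+u}(s)\cap\cP_u(i),\qquad i\in I.
\]
Call $v\ge0$ \textbf{valid for $i$} if $v(P)\ge1$ for all $P\in\cP^i$.
The cut $v_i$ is valid for $i$, and so is every policy cut for $(s,t+u)$.

If $I=\emptyset$, the zero vector is a policy cut and we return it.
Otherwise, $v=\max_iv_i$ is a policy cut for $(s,t+u)$, by the usual rule for disjunctive cuts \citep{balas}.
It satisfies $\|v/c\|_p\le H^{1/p}B_0\le2B_0$.
So we have a $2B_0$-separator for horizon $t+u$.

We now show how to turn a $B$-separator for horizon $t+u$, where $(1+\delta)B_0\le B\le2B_0$, into a $B'$-separator with $B'=(1-\gamma)B$.
At most $1/\gamma=1200J$ such improvements bring $B$ down to $(1+\delta)B_0$ or less.

\emph{Two learners.}
The improved separator first computes the disjunction above.
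It then runs two learners from lemma~\ref{lem:learn}, over the sets
\begin{align*}
Z&=\Big\{(\lambda_i,x_i)_{i\in I}:\ \lambda_i\ge0,\ \textstyle\sum_i\lambda_i=1,\ x_i\in\mathbb R^X_{\ge0},\ \big\|\sum_ix_i\big\|_q\le1\Big\},\\
Y&=\{y\in\mathbb R^X_{\ge0}:\ \|y\|_q\le1\}.
\end{align*}
For their current proposals, a \textbf{hit} is one of the following:
\begin{itemize}
\item[(a)] an index $i$ with $\lambda_i\ge1/\Lambda$, and a vector $v$ valid for $i$ with $\ip{v/c}{x_i}\le(1-2\gamma)B\lambda_i$,
\item[(b)] a refutation cut $w$ for $(s,t+u)$ with $\ip{wc}{y}\le(1-2\gamma)B$.
\end{itemize}

\emph{Finding a hit.}
Let $I'=\{i:\lambda_i\ge1/\Lambda\}$ and $\mu=\sum_{i\in I'}\lambda_i\ge1-H/\Lambda=1-\gamma$.
If $(i,v_i)$ is a hit for some $i\in I'$, we take it.
Otherwise, H\"older's inequality gives $B_0\|x_i\|_q>(1-2\gamma)B\lambda_i$ for all $i\in I'$.
The vectors $\hat x_i=\mu x_i/\lambda_i$ then satisfy
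\[
\|\hat x_i\|_q\ge(1-\gamma)(1-2\gamma)(1+\delta)\ge1+\delta/2 .
\]
Their convex combination with weights $\lambda_i/\mu\ge1/\Lambda$ is $\sum_{i\in I'}x_i$, which has $q$-norm at most $1$.
By lemma~\ref{lem:overlap}, some $i\in I'$ has $\Phi(\hat x_i,y)\le1-\delta/72$.

Apply lemma~\ref{lem:price} to $\hat x_i$ and $y$ with $\varepsilon=\Lambda^{-6}$.
Since $\|\hat x_i\|_q\le\Lambda$, the error term is at most $4/\Lambda\le\delta/144$.
Both $\|g\hat x_i\|_q$ and $\|y/g\|_q$ are therefore at most $(1-\delta/144)^{1/q}\le1-\delta/288$.
Round $g$ to rationals with $O(\log\Lambda)$ bits, changing each entry by a factor of at most $1+\gamma$.
As $\delta/288\ge4\gamma$, the rounded vector satisfies
\[
\|g\hat x_i\|_q\le1-3\gamma,\qquad\|y/g\|_q\le1-3\gamma .
\]
Call the $B$-separator on $s$ with prices $cg$.
If it returns a policy cut $v$, then
\[
\ip{v/c}{x_i}=\frac{\lambda_i}{\mu}\ip{v/(cg)}{g\hat x_i}\le\frac{1-3\gamma}{1-\gamma}B\lambda_i\le(1-2\gamma)B\lambda_i .
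\]
If it returns a refutation cut $w$, then $\ip{wc}{y}=\ip{wcg}{y/g}\le(1-3\gamma)B$.
Either way we have a hit.
We need not identify the right $i$ beforehand: we try all $i\in I'$ and check (a) and (b).

\emph{Using the hits.}
A hit of type (a) gives the first learner the function $\ip{v/c}{x_i}-B'\lambda_i$.
A hit of type (b) gives the second learner $\ip{wc}{y}-B'$.
The other learner keeps its proposal.
At the proposal, either function is at most $-\zeta$ with $\zeta=\gamma/\Lambda$.
Because $B\le6$ and all entries of $g$ and $1/g$ are at most $2\Lambda^3$, the gradients have $p$-norm at most $G=18\Lambda^3$.
So lemma~\ref{lem:learn} applies with $T=\Lambda^{O(1)}$, and within $2T$ rounds one learner has received $T$ functions.

Suppose it is the second learner, and let $w$ be the average of its cuts.
Then $w$ is a refutation cut, and $\ip{wc}{y}<B'$ for all $y\in Y$.
By duality $\|wc\|_p<B'$, and we return $w$.

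Suppose it is the first learner.
Let $n_i$ count its hits with index $i$, and let $\theta_i$ be the sum of their vectors.
Put $n=\min_in_i$ and $\theta=\max_i\theta_i$.
We know that
\[
\sum_i\ip{\theta_i/c}{x_i}<B'\sum_in_i\lambda_i\qquad\text{on all of }Z.
\]
Choose $x\in Y$ with $\ip{\theta/c}{x}=\|\theta/c\|_p$.
Split it into vectors $x_i$ by giving each coordinate $e$ to one index that maximises $\theta_i(e)$.
Put all of $\lambda$ on an index that minimises $n_i$.
The inequality becomes $\|\theta/c\|_p<B'n$, and in particular $n>0$.
Every $P\in\cP_{t+u}(s)$ lies in some branch $\cP^i$, so $\theta(P)\ge\theta_i(P)\ge n_i\ge n$.
Hence $v=\theta/n$ is a policy cut with $\|v/c\|_p<B'$, and we return it.

\emph{Cost.}
An improved separator runs the resolver once, calls the $B_0$-separator at most $H$ times, and performs $\Lambda^{O(1)}$ steps.
It calls the previous $B$-separator at most $2TH=\Lambda^{O(1)}$ times.
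This recursion has depth $O(J)$, which gives the claimed bound.
\end{proof}

\subsection{\CutSafe}

\CutSafe (alg.~\ref{alg:cutsafe}) alternates between lemmas~\ref{lem:stack} and~\ref{lem:round}.
Each of its $m$ stages multiplies the horizon by $J$.
The stages only define procedures, which are then run on the current explored task.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{$\CutSafe(\Theta,k,m)$}\label{alg:cutsafe}
$J\gets\lceil k^{1/m}\rceil$\;
$\textit{Res}_0\gets$ resolver for horizon $1$ with $H_0=k(k+1)$ reads (lemma~\ref{lem:base})\;
\For{$j=0,\dots,m-1$}{
  $p_j\gets1+\lceil\log(1200JH_j)\rceil$\;
  $\textit{Sep}\gets$ the $1$-separator for horizon $0$\;
  extend \textit{Sep} $J$ times using $\textit{Res}_j$ and $p=p_j$ (lemma~\ref{lem:stack})\;
  $\textit{Res}_{j+1}\gets$ resolver from \textit{Sep} with $H_{j+1}=(3k)^{p_j+1}$ reads (lemma~\ref{lem:round})\;
}
$E\gets\emptyset$\;
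\For{$k+1$ rounds}{
  label the expanded fail states \unsafe and the rest of $X$ \safe\;
  run $\textit{Res}_m$ on $s_I$ in $\Theta_E$\;
  \lIf{it returns \unsafe}{\Return \unsafe}
  expand the frontier states that it read\;
}
\Return \safe\;
\end{algorithm}

\begin{theorem}\label{thm:correct}
For all $k\ge2$ and $m\ge1$, \CutSafe $k$-decides safety.
\end{theorem}
\begin{proof}
Since $(1+1/J)^J<3$, lemmas~\ref{lem:stack} and~\ref{lem:round} apply in every stage.
By induction, $\textit{Res}_j$ is a resolver for horizon $J^j$.
Let $D=J^m\ge k$.

Suppose $P$ is a safe set with $|P|\le k$.
In every round, the constant sequence $P\cap X$ is a policy strip from $s_I$ with no state labelled \unsafe.
So $\textit{Res}_m$ never returns \unsafe, and \CutSafe returns \safe.

Suppose $R$ is a refutation with $|R|\le k$.
For $0\le j\le D$, let $R_j$ consist of the states of $R\cap X$ that are frontier states, are fail states, or have rank at most $D-j$.
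These sets form a refutation strip from $s_I$.
Non-fail states have positive rank, so every state of $R_D$ labelled \safe is on the frontier.
Whenever $\textit{Res}_m$ returns \safe, it has therefore read a frontier state in $R$, which is then expanded.
This happens at most $k$ times, so \CutSafe returns \unsafe.
\end{proof}

\begin{theorem}\label{thm:main}
Let $L=\log(3k)$ and $K=(3k)^{9(2L)^m}$.
\CutSafe expands at most $(k+1)K$ states and runs in time $\beta^{O(1)}K^{O(mk^{2/m})}$.
For $m=\lceil\sqrt{\log k/\log(2L)}\,\rceil$, its runtime is
\[
\beta^{O(1)}\cdot\exp\Big(2^{O(\sqrt{\log k\,\log\log k})}\Big).
\]
\end{theorem}
\begin{proof}
\emph{Expansions.}
Write $h_j=\log H_j$, so that $h_0\le2L$.
Using $J\le k$ and $6L\ge14$,
\[
h_{j+1}=L(p_j+1)\le L(h_j+\log J+14)\le L(h_j+7L).
\]
So $h_j+7L$ grows by a factor of at most $2L$ per stage, and $H_j\le K$ for all $j\le m$.
Each round expands at most $K$ states, and hence $|X|\le1+(k+1)\beta K$.

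\emph{Number of steps.}
Let $C_j$ bound the number of steps of $\textit{Res}_j$, excluding the computation of the labels it reads, and count a run of $\textit{Res}_0$ as one step.
In every stage $\Lambda=K^{O(1)}$.
By lemma~\ref{lem:stack}, extending a separator of cost $C$ gives one of cost $K^{O(J)}(C+C_j)$.
After $J$ extensions and lemma~\ref{lem:round}, we have $C_{j+1}\le K^{O(J^2)}C_j$.
Thus $C_m\le K^{O(mJ^2)}$, where $J\le2k^{1/m}$.

\emph{Cost of a step.}
Within a stage, separator calls are nested to depth $d=O(J^2)$.
Every price is a price from lemma~\ref{lem:round} times at most $d$ factors of $O(\log\Lambda)$ bits.
Every cut arises from zero and unit vectors by $d$ levels of summing at most $T$ vectors, taking maxima, and dividing by an integer of size at most $T$.
Its entries are at most $T^d$, with denominators dividing $(T!)^d$.
Only labels pass between stages.
So all these numbers have $K^{O(1)}$ bits.

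A proposal in lemma~\ref{lem:learn} requires approximately maximising an explicit concave function over $Y$ or $Z$.
By strong concavity, additive error $K^{-O(1)}$ suffices.
After eliminating one $\lambda_i$, both sets are bounded convex bodies with a known inner ball and a polynomial-time weak membership test.
Over such bodies, the ellipsoid method approximately maximises a concave function in time polynomial in the dimension and the number of bits of the input and of the accuracy \citep[Section~4.3]{gls}.
Moving its answer slightly towards the centre of the ball makes it feasible.
The other steps are arithmetic and approximate square roots.
Each step therefore takes time $(\beta K)^{O(1)}$.

Finally, for the stated $m$, both $k^{2/m}$ and $(2L)^m$ are $2^{O(\sqrt{\log k\log\log k})}$.
\end{proof}

Running \CutSafe on a state and on the outcomes of an action gives the test needed by \citet{jain}.

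\begin{corollary}
Suppose $k$ is given, and $s$ and every state in $\cT(s,a)$ have a safe set or a refutation with at most $k$ states.
Then we can decide whether $(s,a)$ is a fault in time $\beta^{O(1)}2^{k^{o(1)}}$.
\end{corollary}

If no bound is known, we can run \CutSafe for $k=2,3,\dots$ in turn.
All answers from the size of the smallest certificate onwards are correct.
By theorem~\ref{thm:exact}, it is knowing when to stop that must take exponential time.

\section{Conclusion}

SJ traced the practical speed of safety algorithms to small certificates, and captured this with a best-case bound.
We showed that small certificates also help in the worst case, provided that a bound $k$ on their size is known.
An algorithm that is always correct needs $\Omega(\beta^{k-1})$ expansions, whereas \CutSafe tells the two kinds of certificate apart in time $\beta^{O(1)}2^{k^{o(1)}}$.
Its constants are large, and we do not propose it as a practical replacement for iPI.
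The polynomial-time variant of \Probe, which covers cyclic safe policies and tree-like refutations, is the natural candidate for experiments.
It remains open whether safety can be $k$-decided in time polynomial or quasi-polynomial in $k$.

\appendix

\section{What Follows Outside Planning?}

Resolution over parities \citep{is} works with disjunctions of linear equations over $\mathbb F_2$.
Its resolution rule derives $C\vee C'$ from $C\vee(f=0)$ and $C'\vee(f=1)$.
Its weakening rule derives any line implied by a single earlier line.
In the \emph{interpolation problem}, we are given a derivation of the empty clause from $F(y)\wedge G(z)$, where $F$ and $G$ are CNFs over disjoint variables, and must name one of them that is unsatisfiable.

\citet{krajicek} and \citet{folwarczny} turn such derivations into communication protocols, which do not by themselves give an algorithm.
For width-$w$ CNFs in $N$ variables, \citet{pang} shows that a derivation of size $n$ lets one find a polynomial calculus refutation in time $N^{O(w+\sqrt{N\log n})}$, up to a polynomial factor.
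For derivations of polynomial size, our bound for interpolation is $2^{N^{o(1)}}$.
We split equations as in Folwarczn\'y's protocols.

\begin{corollary}
For derivations with $n$ lines, the interpolation problem can be solved in time $2^{n^{o(1)}}$ times a polynomial in the input length.
\end{corollary}
\begin{proof}
Identify a line with the system of equations $f_j=b_j$ which says that the line is false.
Split each linear form as $f_j=f_j^y+f_j^z$.
A state is a line together with bits $c_j,d_j$ such that $c_j+d_j=b_j$.
It has the $y$-system $\{f^y_j=c_j\}$ and the $z$-system $\{f^z_j=d_j\}$.
The state $s_I$ is the final, empty line.
The first applicable case below defines the behaviour of a state.
\begin{enumerate}
\item If the $y$-system is inconsistent, it is a fail state.
\item If the $z$-system is inconsistent, it is a non-fail state with only a self-loop.
\item If the line is a clause of $F$, it is a fail state. If it is a clause of $G$, it is a non-fail state with only a self-loop.
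\item If the line is a weakening, its system is consistent and implies that of the premise. So each equation of the premise is a linear combination of the line's equations. A single deterministic action leads to the premise, with bits given by the same combinations.
\item If the line is obtained by resolving on $f$, there are two actions $c\in\mathbb F_2$, each with two outcomes $d\in\mathbb F_2$. The outcome is the premise whose pivot equation is $f=c+d$. That equation gets the bits $(c,d)$, and the others keep theirs.
\end{enumerate}
Fail states have a self-loop.
We have $\beta=4$, and an expansion takes polynomial time.

Suppose $y$ satisfies $F$, and take the states whose $y$-system it satisfies.
There is one per line.
At a clause of $F$, all $f^z_j$ are zero and some $d_j$ is $1$, so case 2 applies.
Hence none of these states is a fail state.
They are closed under weakening steps and under the action $c=f^y(y)$, so they form a safe set.
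Symmetrically, if $z$ satisfies $G$, the states whose $z$-system it satisfies form a refutation, with outcomes $d=f^z(z)$ and ranks given by the order of the lines.

Run \CutSafe with $k=\max(n,2)$.
If it returns \safe then $G$ is unsatisfiable, and otherwise $F$ is.
\end{proof}

\end{document}
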